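# DEFT: Convex Optimization with a Fraction of Wrong Gradients Is Quasi-Polynomial but Not Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers such as DEAM try to detect wrong update steps and undo them. We ask how fast any method can converge when some of its steps are based on wrong information. A smooth convex function on $\mathbb R^d$ is given by a first-order oracle, and an adversary may replace a fraction $p<1/2$ of the $T$ answers.

We show that linear convergence is possible for $p<1/(d+1)$ and impossible for $p>1/(d+1)$. Beyond this threshold the optimal error is a stretched exponential. For $p=d^{-1/c}$, with $c$ not an integer and $d$ large, it is $\exp(-T^{1/\lceil c\rceil+o(1)})$. For every constant $p\in(0,1/2)$, a new algorithm based on **DE**ep **F**la**T**s (DEFT) reaches accuracy $\varepsilon$ in $(d\log(1/\varepsilon))^{O(\log d)}$ queries. An exponent of order $\log d$ is necessary, even for randomized methods. Hence any constant fraction of wrong gradients destroys the polynomial query complexity of convex optimization.

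## 1 Introduction

Training a model means running an iterative optimizer, and fast optimizers reuse what they learned in earlier iterations. Momentum methods keep an average of old gradients, and cutting-plane methods keep a list of old halfspaces. In both cases one wrong step affects many later ones.

Bai, Ren and Zhang [1] built DEAM around this problem. Their method compares each new gradient with the previous update. When the two conflict, it gives the past less weight and partly reverses the last step. The errors they consider come from stale momentum. Their proposal raises a question that does not depend on the source of the errors: **if a fraction of the steps is wrong, how much of the convergence rate can checking and backtracking recover?**

We study the worst case. Let $f:\mathbb R^d\to\mathbb R$ be convex, with a 1-Lipschitz gradient and a minimizer in the unit ball. An algorithm makes $T$ queries, and the true answer at $x$ is $(f(x),\nabla f(x))$. An adversary who knows $f$ and sees the queries may replace up to $pT$ answers by anything, where $0<p<1/2$. We call these answers *lies*. Let $\mathcal E(T)$ be the infimum of all $\varepsilon$ such that some randomized algorithm, for every $f$ and every adversary, outputs $\hat x$ with $f(\hat x)-\min f\le\varepsilon$ with probability at least $2/3$.

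Without lies, cutting planes converge linearly, with error $e^{-\Omega(T/d)}$. One might expect backtracking to preserve this rate, because repeated queries at a single point can confirm that the gradient there is small. This expectation is false. Our results are as follows, with asymptotics taken as $T\to\infty$ for fixed $d$ and $p$.

- **A sharp threshold.** If $p<1/(d+1)$, then $\mathcal E(T)\le e^{-\Omega(T)}$. If $p>1/(d+1)$, then $\mathcal E(T)\ge e^{-O(\sqrt T\log T)}$.
- **The exact exponent.** If $p=d^{-1/c}$, where $c>0$ is not an integer and $d$ is large, then $\mathcal E(T)=\exp(-T^{1/\lceil c\rceil+o(1)})$.
- **Quasi-polynomial complexity.** For constant $p$, accuracy $\varepsilon$ is reached in $(d\log(1/\varepsilon))^{O(\log d)}$ queries. The order $\log d$ of the exponent is optimal.

The upper bounds are deterministic and use gradients only. The lower bounds allow randomization and function values. Throughout, we count queries and not arithmetic operations.

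Section 2 reviews related work. Section 3 presents and analyzes DEFT. Section 4 proves the lower bound and compares the two bounds. Section 5 concludes.

## 2 Related Works

**Correcting Momentum**: Adaptive restart [2] and DEAM [1] use the angle between the gradient and the last step to detect bad updates. Devolder, Glineur and Nesterov [3] analyze how bounded oracle errors accumulate under acceleration.

**Corrupted Gradients**: The closest optimization results are those of van Erven et al. [4] and Zhang and Cutkosky [5]. They obtain regret of order $\sqrt T+K$ with $K$ arbitrary outliers, up to logarithms in the unconstrained case. This gives error of order $T^{-1/2}+p$, which does not vanish for constant $p$. Other work limits the size of the perturbations [6] or assumes an honest majority in every round [7]. We assume neither.

**Search with Lies**: Linear convergence without lies goes back to the center-of-gravity method [8]. Searching with lies is the Rényi–Ulam game [9, 10], and we use the standard device of discounting contradicted candidates [9, 11]. Density updates of this kind also appear in corruption-robust contextual search [12], and centerpoints are used for optimization in [13]. Our upper bound for $p<1/(d+1)$ is a routine combination of these ideas. The contribution of this paper concerns larger $p$.

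**Deep Flats**: Rado's theorem [14] gives a point of depth $1/(k+1)$ in $\mathbb R^k$. Bukh, Matoušek and Nivasch [15] conjectured that there is a $k'$-flat of depth $(k'+1)/(k+k'+1)$. Lemma 1 reaches this order up to a logarithmic factor. It combines radial isotropic position [16] with Gordon's theorem [17], in the manner of the classical results on sections of $\ell_1$ balls. Klartag [18] used the same position to find nearly radial marginals.

**Lower Bounds**: Maxima of affine functions and their local smoothing are standard hard instances [8, 19]. Section 4 adds a recursive system of decoys that reuses the same scales many times.

## 3 Proposed Algorithm

A flat is an affine subspace. It is *$q$-deep* for a probability measure if every closed halfspace containing it has measure at least $q$.

A sequence $d=k_0>k_1>\dots>k_D=0$ is a *$q$-ladder* of length $D$ if, for each $j<D$, every probability measure on $\mathbb R^{k_j}$ with bounded density and bounded support has a $q$-deep flat of dimension $k_{j+1}$.

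Fix $q\in(p,1/2)$, a $q$-ladder, and $\varepsilon\in(0,1/2]$. DEFT minimizes
$$F(x)=\tfrac12f(x)+\tfrac\varepsilon4\|x\|^2 .$$
This function is 1-smooth and $\mu$-strongly convex with $\mu=\varepsilon/2$, and its minimizer lies in the unit ball. Put
$$\omega=\frac\mu4,\quad \delta_j=\omega^{j+2},\quad \gamma=\frac{q-p}2,\quad M=\left\lceil\frac{128D^2d\ln(8/\varepsilon)}{(q-p)^2}\right\rceil,\quad v_j=M^{D-1-j}.$$

The algorithm keeps flats $\mathbb R^d=E_0\supset\dots\supset E_D$ with $\dim E_j=k_j$. Let $P_j$ be the orthogonal projection onto the direction space of $E_j$. Each level $j<D$ also keeps a closed ball $Q_j\subset E_j$, with center $z_j$ and radius $\omega^{-j-1}$, and a weight function $W_j$ on $Q_j$.

> **Algorithm 1: DEFT**
>
> *Rebuild*$(j)$: for $i=j,\dots,D-1$, choose $E_{i+1}\subset E_i$ to be $q$-deep for the normalized weight $W_i$. If $i+1<D$, *reset* level $i+1$ by choosing $z_{i+1}\in E_{i+1}\cap Q_i$ and setting $W_{i+1}\equiv1$.
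>
> Set $z_0=0$ and $W_0\equiv1$, and call Rebuild$(0)$. Then repeat $T$ times:
>
> 1. Query the single point $x$ of $E_D$. Let $g$ be the reported value of $\nabla F(x)$.
> 2. If $\|g\|\le\delta_0$, append $x$ to a list of *candidates* and skip steps 3–5.
> 3. Let $j$ be the largest index with $\|P_jg\|>\delta_j$.
> 4. Multiply $W_j$ by $e^{-\gamma/v_j}$ on the *cut* $\{w\in E_j:\langle P_jg-P_{j+1}g,\,w-x\rangle\ge0\}$.
> 5. If the number of cuts at level $j$ since its last reset is a multiple of $v_j$, call Rebuild$(j)$.
>
> Output a candidate that is within $\omega/2$ of more than half of the entries of the list.

The point $z_{i+1}$ exists, because a flat that misses $Q_i$ lies in a halfspace of weight zero.

### 3.1 Deep Flats

**Motivation.** A cut through one point may remove only a $1/(d+1)$ share of the weight. This is too little when more than that share of the answers are lies.

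**Mechanism.** At the minimizer of a smooth function on a flat, the gradient is orthogonal to the flat. One answer then gives a cut containing the whole flat, and such a cut has a large share of the weight if the flat is deep. Minimizing on the flat is the same problem in lower dimension, and the next level handles it.

### 3.2 Delayed Backtracking

**Motivation.** Changing $E_{j+1}$ discards all work at the deeper levels. A single lie should not be able to cause this.

**Mechanism.** Level $j$ changes its flat only after $v_j$ answers have supplied cuts. These batch sizes grow geometrically toward the outer levels, so the discarded work is a small part of the total.

### 3.3 Theoretical Analysis

We use the following theorem of Gordon [17]. For a nonempty set $S$ of unit vectors in $\mathbb R^n$, let $w(S)=\mathbb E\sup_{u\in S}\langle g,u\rangle$, where $g$ is standard Gaussian. Then a $c\times n$ standard Gaussian matrix $\mathbf G$ satisfies
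$$\mathbb E\inf_{u\in S}\|\mathbf Gu\|\ge \frac c{\sqrt{c+1}}-w(S).$$
In particular, some subspace of codimension at most $\lceil w(S)^2\rceil+1$ misses $S$.

**Lemma 1.** *Let $0<q<1/2$. A probability measure $\nu$ on $\mathbb R^k$ with bounded density and bounded support has a $q$-deep flat whose dimension is at most any one of the following:*

*(a) $k-1$;*

*(b) $0$, if $q(k+1)\le1$;*

*(c) $(1-c_q)(k+1)+1$, where $c_q>0$ depends only on $q$;*

*(d) $18q\ln(1/q)(k+1)+2$.*

*Proof.* A median hyperplane gives (a), and (b) is Rado's theorem.

For the other parts, put $n=k+1$ and $v=(w,1)$ with $w\sim\nu$. The assumptions on $\nu$ give $\inf_{\|e\|=1}\mathbb E\ln|\langle e,v\rangle|>-\infty$. Hence $\mathbb E\ln\|Av\|\ge\ln\|A\|-O(1)$, and this function attains its minimum on $\{\det A=1\}$. Let $A$ be a minimizer and put $\theta=Av/\|Av\|$. Differentiating along $e^{tY}A$, for symmetric traceless $Y$, gives $\mathbb E\,\theta\theta^\top=I/n$.

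Identify $u\in\mathbb R^n$ with the affine function $\ell_u(w)=\langle u,A(w,1)\rangle$, and let
$$S=\{u:\|u\|=1,\ \nu(\ell_u\ge0)<q\}.$$
Suppose that a subspace $U$ misses $S$. Then $U$ does not contain the constant function $-1$. So the common zero set $E$ of its members is a nonempty flat of dimension $\operatorname{codim}U-1$, and $U$ consists of all affine functions vanishing on $E$. Every closed halfspace containing $E$ contains a set $\{\ell_u\ge0\}$ with $0\ne u\in U$. Thus $E$ is $q$-deep.

It remains to estimate widths. For $u\in S$, put $X=\sqrt n\langle u,\theta\rangle$ and $G=\langle g,\theta\rangle$. Then
$$\mathbb E_\theta X^2=1,\qquad \Pr(X\ge0)<q,\qquad \langle g,u\rangle=\sqrt n\,\mathbb E_\theta[GX].$$
For each fixed $\theta$, $G$ has the law of a standard normal variable $\xi$.

For (c), use $GX\le|X|(G_-+G_+\mathbf 1_{X\ge0})$. By Cauchy–Schwarz, for every $t>0$,
$$\mathbb E_\theta[GX]\le\big(\mathbb E_\theta G_-^2+tq+\mathbb E_\theta(G_+^2-t)_+\big)^{1/2}.$$
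The right side does not depend on $u$. Jensen's inequality gives
$$w(S)^2\le n\big(1+tq-\mathbb E\min\{\xi_+^2,t\}\big).$$
As $t\to0$, we have $t^{-1}\mathbb E\min\{\xi_+^2,t\}\to1/2>q$. Hence $w(S)^2\le(1-c_q)n$, and Gordon's theorem gives (c).

For (d), spend one more codimension to require $u\perp\mathbb E\theta$. Then $\mathbb E|X|=2\mathbb EX_+\le2\sqrt q$. Use
$$GX\le t|X|+(|G|-t)_+|X|,\qquad \mathbb E(|\xi|-t)_+^2\le e^{-t^2/2},$$
with $t=\sqrt{2\ln(1/q)}\ge1$. The set $S\cap(\mathbb E\theta)^\perp$ is therefore empty or has width at most $(2t+1)\sqrt{nq}\le3t\sqrt{nq}$. Gordon's theorem gives (d). ∎

Let $x_j^*$ be the minimizer of $F$ on $E_j$. The *target* of level $j$ is the ball in $E_j$ with center $x_j^*$ and radius $\delta_{j+1}$.

**Lemma 2.** *The target of level $j$ lies in $Q_j$. It is disjoint from every cut at level $j$ that comes from a true answer.*

*Proof.* We show by induction that $\|x_j^*-z_j\|\le\omega^{-j-1}/2$, which implies the first claim. This holds for $j=0$. For the induction step,
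$$\mu\|z_{j+1}-x_{j+1}^*\|\le\|P_{j+1}\nabla F(z_{j+1})\|\le\|P_j\nabla F(z_{j+1})\|\le\|z_{j+1}-x_j^*\|\le2\omega^{-j-1},$$
and $\mu=4\omega$.

For a true answer, put $G=\|P_jg\|$ and $\Delta=\|x-x_j^*\|$. Then $\Delta\ge G>\delta_j$ and $\langle P_jg,x-x_j^*\rangle\ge\mu\Delta^2\ge\mu G\Delta$. Also $\|P_{j+1}g\|\le\delta_{j+1}=\mu\delta_j/4$. So every $w$ in the target satisfies
$$\langle P_jg-P_{j+1}g,\,w-x\rangle\le-\mu G\Delta+\delta_{j+1}\Delta+G\delta_{j+1}<0.\qquad∎$$

**Theorem 1.** *If $T\ge M^D$ and at most $pT$ answers are lies, then DEFT outputs $\hat x$ with $f(\hat x)-\min f\le\varepsilon$. Consequently,*
$$\mathcal E(T)\le\exp\big(-\Omega_{d,p}(T^{1/D})\big)$$
*holds with $D=d$, with some $D=O_p(\log(d+1))$, and with every integer $D\ge1$ such that*
$$(d+1)\,p^D\,\big(23\ln(1/p)\big)^{D-1}<1.\tag{1}$$

*Proof.* Call a period between resets of a level a *life* of that level. Consider a life of level $j$ with $N$ cuts, of which $K$ come from lies.

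All cuts in one batch contain the same $q$-deep flat. Let $z(w)$ be the fraction of these cuts that contain $w$. Its mean, under the normalized weight at the start of the batch, is at least $q$. Since $e^{-\gamma z}\le1-(1-e^{-\gamma})z$ on $[0,1]$, a complete batch multiplies the total weight by at most $e^{-\gamma(q-\gamma)}$.

The target initially holds at least a share $e^{-H}$ of the weight, where $H=4Dd\ln(1/\omega)$. By Lemma 2, its weight is multiplied by at least $e^{-\gamma K/v_j}$ during the life. Thus $\gamma(q-\gamma)\lfloor N/v_j\rfloor\le H+\gamma K/v_j$. Since $q-\gamma=p+\gamma$, this gives
$$(p+\gamma)N\le K+2v_jH/\gamma .$$

Level $j$ is reset only when an outer level completes a batch, and such a batch has size at least $Mv_j$. So level $j$ has at most $1+T/(Mv_j)\le2T/(Mv_j)$ lives.

Suppose the candidate list has $N_*$ entries, of which $K_*$ come from lies. Summing over all lives of all levels gives
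$$(p+\gamma)(T-N_*)\le pT-K_*+\frac{4DHT}{\gamma M}\le pT-K_*+\frac{\gamma T}2 .$$
Hence $K_*\le(p+\gamma)N_*-\gamma T/2$. So the list is nonempty, and more than half of its entries come from true answers.

These entries lie within $\delta_0/\mu=\omega/4$ of $x_0^*$. The output therefore exists and lies within $3\omega/4$ of $x_0^*$. It follows that
$$f(\hat x)\le2F(\hat x)\le2F(x_0^*)+\omega^2\le\min f+\varepsilon/2+\omega^2\le\min f+\varepsilon .$$

It remains to find ladders. A flat containing a $q$-deep flat is $q$-deep, so upper bounds on the dimension suffice. Lemma 1(a) gives length $d$. Parts (a) and (c) together give length $O_q(\log(d+1))$.

If (1) holds, choose $q\in(p,1/2)$ for which it still holds. While $q(k_j+1)>1$, part (d) allows
$$k_{j+1}+1\le18q\ln(1/q)(k_j+1)+3\le23q\ln(1/q)(k_j+1).$$
After at most $D-1$ such steps we have $q(k_j+1)\le1$, and part (b) ends the ladder. ∎

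## 4 Lower Bound

Fix an integer $R\ge1$ such that
$$d+1\ge(1/p+2)^{R-1},\qquad\text{or}\qquad R=2\ \text{ and }\ p>\frac1{d+1}.\tag{2}$$
Put $n=d+1$ and identify $\mathbb R^d$ with $\{x\in\mathbb R^n:\sum_jx_j=0\}$. We call the indices $1,\dots,n$ *colors*.

### 4.1 Motivation

Suppose the adversary answers according to $\max_jx_j$, while in the true function one random color has been lowered. An answer is a lie only if that color attains the maximum. So lies are rare unless the algorithm finds a point where many colors are tied.

We build *filters* that hide large ties for a limited time. When a filter expires, the adversary reveals the lowered color. The true tie is then at a different place, behind a fresh filter at almost the same scale. Repeating this $B$ times multiplies the duration by $B$ and adds only $O(B)$ scales. The resulting *chains* can be assembled into a longer-lasting filter, which lets through ties about $1/p$ times larger. The recursion therefore continues for about $\log d/\log(1/p)$ levels.

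### 4.2 Mechanism

**Parameters.** Put $\beta=\lfloor1/p\rfloor+2$, $m_0=1$, and $m_r=\beta^{r-1}$ for $r\ge1$. Define
$$B=\lceil(T+1)^{1/R}\rceil+1,\qquad Z=(2^{n+1}B)^R,\qquad \tau=\frac1{200n^2Z},$$
$$h_0=1,\qquad g_r=3B+1+h_{r-1},\qquad h_r=ng_r .$$

**States.** The hard function is computed by a program. Its state is a tuple of convex functions $(\varphi_1,\dots,\varphi_n)$, initially $\varphi_j(x)=x_j$. The *gap* of color $j$ is $\max_i\varphi_i-\varphi_j$.

**Switches.** A *switch* is a pair $u=(a,b)$ of convex functions, with value $u(y)=a(y)-b(y)$. It is *on* at $y$ if $u(y)\le0$, and *off* if $u(y)>1$. Switches are added componentwise. For $c>0$ and real $c'$, define
$$cu+c'=(ca+c',\,cb),\qquad u_+=(\max\{a,b\},\,b).$$
For a set $J$ of colors, the switch
$$\Gamma_J=\Big(\max_{1\le i\le n}\varphi_i,\ \frac1{|J|}\sum_{j\in J}\varphi_j\Big)$$
has as its value the average gap in $J$.

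**Layers.** For $\theta\in[0,1]^n$ and an *amplitude* $s>0$, the instruction $\mathrm{Layer}(\theta,s,u)$ performs
$$\varphi_j\leftarrow\varphi_j+s\max\{a,\,b+\theta_j\}\qquad(1\le j\le n).$$
Where $u$ is off, this adds $sa$ to every color. Where $u$ is on, it adds $sb+s\theta_j$ to color $j$.

**Filters and chains.** All random choices below are independent.

- $\mathrm{Filter}_0(s,u)$ is the *random layer* $\mathrm{Layer}(\theta,s,u)$, with $\theta$ uniform in $[0,1]^n$.

- For $r\ge1$, $\mathrm{Chain}_r(J,s,u)$ runs *nodes* $k=1,\dots,B$ of level $r$. Node $k$ has scale $s_k=\tau^{3k}s$. From the state at its start it forms the switch
$$u_k=4(Bu-B+k)_++\Gamma_J/s_k .$$
It then runs $\mathrm{Filter}_{r-1}(\tau s_k,u_k-3)$. If $r\ge2$, it finishes with the *trap* $\mathrm{Layer}(\mathbf 1-e_i,\tau s_k,u_k-1)$, whose *trap color* $i$ is uniform in $J$.

- For $1\le r<R$, $\mathrm{Filter}_r(s,u)$ runs *epochs* $e=1,\dots,n-m_r$. Epoch $e$ has scale $\sigma_e=\tau^{(e-1)g_r}s$ and switch $nu-n+e$. It runs $\mathrm{Chain}_r(J,\sigma_e,nu-n+e)$ for every $J$ of size $n+1-e$, in a fixed order.

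The *resolution* of $\mathrm{Filter}_r(s,u)$ is $\tau^{h_r}s$. By the definitions of $g_r$ and $h_r$, every filter nested inside epoch $e$ has resolution at least $\sigma_{e+1}$.

The *true program* is $\mathrm{Chain}_R(\{1,\dots,n\},1,(0,0))$. It has at most $Z$ layers, and all its resolutions are at least $\tau^{g_R}$. Let $\Phi=\max_j\varphi_j$ in its final state.

**Surrogates.** Identify the times $1,\dots,B^R$ with the words in $\{1,\dots,B\}^R$, in lexicographic order. Label each node by the indices of the nodes enclosing it, outermost first, followed by its own index. At time $t$, a node is *past*, *current* or *future* according as its label is smaller than, equal to or larger than the prefix of $t$ of the same length.

The *surrogate* at time $t$ differs from the true program in two ways:

- The trap of every current node uses $\theta=\mathbf 1$.
- In every future node, the second component of $u_k$ is replaced by $-\infty$.

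Let $\Phi_t$ be its final maximum. The functions $\Phi_1,\dots,\Phi_t$ do not depend on the trap colors of the nodes that are current at time $t$. The functions $\Phi_1,\dots,\Phi_{t-1}$ also do not depend on the *current random layers*, meaning those of the level-1 nodes current at time $t$.

**Smoothing.** With $\lambda=\tau^{g_R}/8$, define
$$f(x)=\min_y\big\{\lambda\Phi(y)+\tfrac12\|x-y\|^2\big\},$$
and define $f_t$ from $\Phi_t$ in the same way. The adversary answers the query $x_t$ according to $f_t$. We treat the output as a further query $x_{T+1}$. Let $y_t$ be the minimizing point in the definition of $f_t(x_t)$.

### 4.3 Theoretical Analysis

Call a node *idle* at $y$ if its switch satisfies $u_k(y)>4$. In a surrogate, future nodes are idle everywhere.

**Lemma 3.** *Parts (a)–(c) hold in the true program and in every surrogate.*

*(a) Every $\varphi_j$ is convex, and $\varphi_j(x)-x_j$ is $1/(2n)$-Lipschitz.*

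*(b) During a node or an epoch of scale $s$, every gap changes by at most $s/2$.*

*(c) If a node is idle at $y$, so are all nodes inside it. Near $y$, it adds the same function to every color. This function is an affine expression in the first component of $u_k$ and in $\max_j\varphi_j$ at the start of the node. The expression is the same in all programs.*

*(d) In the true program, if $u_k(y)>1$, then all later nodes of the same chain are idle at $y$.*

*Proof.* (a) All operations preserve convexity. Suppose that all states so far are 2-Lipschitz. We claim that the finite components of the switch of a node of scale $s$ are $3/s$-Lipschitz. This is clear at level $R$. If the parent node has scale $s'$, then $s\le\tau^4s'$, and the Lipschitz constant is at most $12Bn/s'+2/s\le3/s$.

Each layer has amplitude $\tau$ times the scale of its own node, so it adds $3\tau$-Lipschitz functions. The total is at most $3\tau Z\le1/(2n)$, which closes the induction.

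(b) A layer changes each difference $\varphi_i-\varphi_j$ by at most its amplitude. The amplitudes in question are at most $\tau s$, and $Z\tau\le1/2$.

(c) In an idle node, the switches of the filter and the trap are off. If a filter is off, so are its epochs. If an epoch is off, all its nodes are idle. Hence, near $y$, every maximum in a layer or in a positive part inside the node selects its first argument. The claim follows by induction along the program.

(d) If $Bu(y)-B+k>0$, then the first term of $u_{k+1}(y)$ exceeds 4. Otherwise $\Gamma_J(y)>s_k$ at the start of node $k$. By (b), $\Gamma_J(y)>s_k/2>4s_{k+1}$ at its end. In both cases $u_{k+1}(y)>4$, and we iterate. ∎

The function $f$ is a Moreau envelope. So it is convex and 1-smooth, and it has the same minimizers as $\Phi$. On our hyperplane $\max_jx_j\ge\|x\|/n$, and every gap at $x=0$ is at most $Z\tau$. Lemma 3(a) therefore gives
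$$\Phi(x)\ge\Phi(0)-Z\tau+\|x\|/(2n).$$
Thus $f$ has a minimizer in the unit ball.

**Definition 1.** Time $t$ is *generic* if the following holds for every current random layer of the surrogate. With $\varphi$ its input and $s$ its amplitude, the $n$ numbers $\varphi_j(y_t)+s\theta_j$ differ pairwise by more than $\tau s$.

**Lemma 4.** *With probability at least $0.99$, all times $t\le T+1$ are generic.*

*Proof.* The vector $\theta$ of a current random layer is independent of $x_t$ and of the layer's input. So the numbers $\varphi_j(x_t)+s\theta_j$ differ pairwise by more than $2\tau s$, except with probability at most $2n^2\tau$.

Since $\Phi_t$ is 2-Lipschitz, $\|y_t-x_t\|\le2\lambda$. Passing from $x_t$ to $y_t$ therefore changes each difference by at most $8\lambda\le\tau s$. Each random layer is current only once, and $2n^2\tau Z=0.01$. ∎

In the next two lemmas, fix a generic time $t$ and evaluate gaps and switches at $y=y_t$. Call a chain *dormant* if $\Gamma_J>4s_k$ at the start of each of its nodes $k$. All nodes of a dormant chain are idle.

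**Lemma 5.** *In the surrogate, let a filter of level $r$ belong to a current node.*

*(a) In each of its epochs whose switch is not off, all chains but at most one are dormant.*

*(b) If the filter's switch is on, then at its end at most $m_r$ colors have gap at most its resolution.*

*Proof.* We use induction on $r$. For $r=0$, part (a) is vacuous and part (b) is genericity.

Let $r\ge1$. Denote by $I_e$ the statement that, after $e-1$ epochs, at most $n+1-e$ colors have gap at most $\sigma_e$. The statement $I_1$ is trivial.

Assume $I_e$. A color with gap above $\sigma_e$ keeps a gap above $\sigma_e/2$ throughout epoch $e$. If $J$ contains such a color, then $\Gamma_J>\sigma_e/(2n)>4s_k$, so its chain is dormant. Since $|J|=n+1-e$, at most one set $J$ contains no such color.

Suppose also that epoch $e$ is on. We prove $I_{e+1}$. If there is no exceptional set $J$, then at most $n-e$ colors have gap at most $\sigma_e$, and no gap changes. Otherwise consider the current node $k$ of the exceptional chain. After its filter, no gap changes for the rest of the epoch: its trap uses $\mathbf 1$, the later nodes are future, and the other chains are dormant. There are two cases.

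- If $u_k\le3$, the node's filter is on. By induction, at most $m_{r-1}\le n-e$ colors have gap at most its resolution. That resolution is at least $\sigma_{e+1}$.
- If $u_k>3$, then $\Gamma_J>3s_k$, because the first term of $u_k$ vanishes when the epoch is on. So some color of $J$ ends with gap above $2s_k\ge\sigma_{e+1}$. The colors outside $J$ end with gaps above $\sigma_e/2\ge\sigma_{e+1}$.

Both cases give $I_{e+1}$.

If epoch $e$ is not off, then all earlier epochs are on. So $I_e$ holds, and (a) follows. If the filter is on, then all its epochs are on, and $I_{n-m_r+1}$ gives (b). ∎

**Definition 2.** A current node is *live* if $u_k(y)\le2$ in the surrogate. Let $A$ be the set of colors with gap zero in the final state of the surrogate.

**Lemma 6.** *(a) The live nodes are nested. If the innermost one has level $r$, then $|A|\le m_{r-1}$.*

*(b) Suppose no live node has its trap color in $A$. Then $\Phi=\Phi_t$ near $y$, and every future node of level $R$ is idle at $y$ in the true program.*

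*Proof.* If live nodes exist, let $P$ be the one that finishes first, and let $r$ be its level. The part of the program after the filter of $P$ consists of pieces of three types:

1. the trap of $P$ or of a node enclosing $P$;
2. the future nodes that follow one of these nodes in its chain;
3. a later chain of a filter enclosing $P$.

(a) The filter of $P$ is on. By Lemma 5(b), at its end at most $m_{r-1}$ colors have gap at most its resolution $\rho$.

We show, in program order, that no later piece changes a gap in the surrogate. This is immediate for types 1 and 2. Consider a chain of type 3, and let $e$ be the epoch of its filter that contains $P$.

- Suppose the chain lies in epoch $e$. Since $P$ is not idle, this epoch is not off and the chain containing $P$ is not dormant. By Lemma 5(a), the later chain is dormant.
- Suppose the chain lies in an epoch $e'>e$. Its level is at least $r$, so its set $J$ has more than $m_{r-1}$ colors. Thus $\Gamma_J>\rho/n\ge\sigma_{e'}/n>4s_k$ at each of its nodes in turn, and the chain is dormant.

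So every chain of type 3 is dormant. Such a chain changes no gap and contains no live node. Hence all other live nodes enclose $P$, and $A$ is already the set of maximal colors at the end of the filter of $P$. This proves (a).

(b) First compare the two programs up to the end of the filter of $P$, or up to the very end if no node is live. Every current node that finishes in this part has $u_k>2$. Its trap, if it has one, is therefore off and acts identically in both programs. By Lemma 3(d), the future nodes that follow it are idle in the true program. By Lemma 3(c), they also act identically. By induction, the two states coincide near $y$ throughout this part. This finishes the proof if no node is live.

For the remaining pieces we maintain, near $y$, the invariant
$$\varphi_j^{\rm true}=\varphi_j^{\rm sur}\quad(j\in A),\qquad \varphi_j^{\rm true}\le\varphi_j^{\rm sur}\quad(j\notin A).\tag{3}$$
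Colors outside $A$ have positive gap at $y$ in the surrogate. So (3) implies that the two maxima agree near $y$, and that true gaps are at least as large as surrogate gaps. The switch of $P$, and the switches of all nodes, chains and filters enclosing $P$, were formed earlier. They therefore coincide near $y$ in the two programs.

*Type 1.* If the node is not live, its trap is off in both programs. If it is live, the true trap differs only by adding less to the trap color, which is outside $A$. So (3) is preserved.

*Type 2.* Let $k$ be the current node of the chain. We claim that all later nodes are idle in the true program. If $u_k>1$, this is Lemma 3(d). Suppose $u_k\le1$, so that the node is live.

- If its level is at least 2, its trap is on. The trap color lies in $J$ and ends with gap at least $\tau s_k$.
- If its level is 1, the node is $P$ and its random layer is on. Since $|J|\ge2$, genericity gives a color in $J$ with gap above $\tau^2s_k$.

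In both cases $\Gamma_J\ge\tau^2s_k/n>4s_{k+1}$. So node $k+1$ is idle, and Lemma 3(d) gives the claim. The first component of each later switch depends only on the chain's switch and on $\max_j\varphi_j$. By Lemma 3(c), these nodes add the same common function in both programs.

*Type 3.* The chain is dormant in the surrogate, and true gaps are no smaller. So each of its nodes in turn is idle in both programs, and adds the same common function in both.

Thus (3) holds at the end, and $\Phi=\Phi_t$ near $y$. The claim about future nodes of level $R$ was proved along the way. ∎

**Theorem 2.** *Under condition (2), there is a constant $C=C(d,p)$ such that, for all sufficiently large $T$,*
$$\mathcal E(T)\ge\exp\big(-C\,T^{1/R}\log T\big).$$

*Proof.* Let $Y_t$ be the indicator that time $t$ is generic and some live node has its trap color in $A$.

Suppose $t$ is generic and $Y_t=0$. Then $\Phi=\Phi_t$ near $y_t$. So $y_t$ is a local, and hence global, minimizer in the definition of $f(x_t)$. It follows that $f(x_t)=f_t(x_t)$ and $\nabla f(x_t)=x_t-y_t=\nabla f_t(x_t)$. The answer at time $t$ is therefore true.

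*Counting lies.* Condition on the algorithm's coins and on the random choices used by $\Phi_1,\dots,\Phi_t$. This determines genericity, the live nodes and $A$. The current trap colors remain uniform in their sets.

If $R=2$, there is at most one live trap. In that case $|A|=1$ and $|J|=n$, so $Y_t=1$ has conditional probability at most $p_0:=1/n$.

If $R\ne2$, let $r$ be the innermost live level, if there is one, and put $r_0=\max\{r,2\}$. Then $|A|\le\beta^{r_0-2}$. At each level $l\ge r_0$ there is at most one live trap, and its set has at least $\beta^{l-1}$ colors. So the conditional probability is at most
$$\sum_{l\ge r_0}\frac{\beta^{r_0-2}}{\beta^{l-1}}=\frac1{\beta-1}=:p_0 .$$
In both cases $p_0<p$.

Group the times $t\le T$ by their first letter, and let $S_k\le B^{R-1}$ be the sum of $Y_t$ over group $k$. Let $\mathcal F_k$ be generated by the coins and by the random choices in the first $k$ nodes of level $R$. Then $S_k$ is $\mathcal F_k$-measurable, and $\sum_k\mathbb E[S_k\mid\mathcal F_{k-1}]\le p_0T$. The martingale $\sum_k(S_k-\mathbb E[S_k\mid\mathcal F_{k-1}])$ has variance at most $B^{2R-1}=o(T^2)$. By Chebyshev's inequality, $\sum_{t\le T}Y_t\le pT$ with probability $1-o(1)$.

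Hence, with probability at least $0.99-p_0-o(1)>1/3$, all times are generic, at most $pT$ answers are lies, and $Y_{T+1}=0$. To make the adversary legal in every outcome, let it answer truthfully once its budget is spent. This changes nothing on the event just described.

*The error of the output.* Work on that event and put $y=y_{T+1}$. Since $T+1\le(B-1)^R$, the last node of level $R$ is future. By Lemma 6(b), it is idle at $y$ in the true program. Its scale is $s=\tau^{3B}$, and the first term of its switch is zero. So some color $i$ has final gap above $4s$.

Move from $y$ to $y+2s(e_i-\mathbf 1/n)$. By Lemma 3(a), every $\varphi_j$ with $j\ne i$ decreases by at least $s/n$, while $\varphi_i$ increases by at most $3s$. Thus $\Phi(y)-\min\Phi\ge s/n$, and
$$f(x_{T+1})-\min f\ \ge\ \lambda\big(\Phi(y)-\min\Phi\big)\ \ge\ \frac{\tau^{g_R+3B}}{8n}.$$
For fixed $d$ and $p$ we have $g_R=O(B)$, $\ln(1/\tau)=O(\log B)$ and $B=O(T^{1/R})$, which gives the stated bound. By averaging, some fixed function and adversary force this error with probability greater than $1/3$ over the algorithm's coins. ∎

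### 4.4 Comparison of the Bounds

**Corollary 1 (threshold).** *If $p<1/(d+1)$, then $\mathcal E(T)\le e^{-\Omega(T)}$. If $p>1/(d+1)$, then $\mathcal E(T)\ge e^{-O(\sqrt T\log T)}$. For $d=2$ and $1/3<p<1/2$, we have $\mathcal E(T)=\exp(-T^{1/2+o(1)})$.*

*Proof.* Take $D=1$ in (1) and $R=2$ in (2). For the last claim, take $D=d=2$ in Theorem 1. ∎

**Corollary 2 (exact exponent).** *Let $c>0$ not be an integer, and let $p=d^{-1/c}$. For every sufficiently large $d$,*
$$\mathcal E(T)=\exp\big(-T^{1/\lceil c\rceil+o(1)}\big).$$

*Proof.* Since $\lceil c\rceil-1<c<\lceil c\rceil$, both (1) and (2) hold with $D=R=\lceil c\rceil$ when $d$ is large. ∎

**Corollary 3 (no polynomial method).** *Fix $p\in(0,1/2)$. Accuracy $\varepsilon$ can be reached with $(2d\ln(8/\varepsilon))^{O_p(\log(d+1))}$ queries. Conversely, a guarantee $\mathcal E(T)\le\exp(-\Omega_d(T^{1/\alpha}))$ requires*
$$\alpha>\frac{\ln(d+1)}{\ln(1/p+2)}.$$
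*Moreover, suppose that for all $K$ and $\varepsilon$ a method tolerates $K$ lies using $\mathrm{poly}(d,\log(1/\varε))+\kappa(d)K$ queries, where $\kappa(d)\ge2$. Then $\kappa(d)\ge d^{\Omega(1)}$.*

*Proof.* The first claim is Theorem 1. For the second, Theorem 2 gives $\alpha\ge R$ with $R=1+\lfloor\ln(d+1)/\ln(1/p+2)\rfloor$.

For the last claim, let $\alpha$ be the degree of the polynomial and take $p=1/(2\kappa(d))$. The lies then account for at most $T/2$ queries, so $\mathcal E(T)\le\exp(-\Omega_d(T^{1/\alpha}))$. The second claim gives $(2\kappa(d)+2)^\alpha>d+1$. ∎

## 5 Conclusion

Checking and backtracking preserve convergence for every fraction of wrong gradients below one half. They preserve linear convergence only up to the fraction $1/(d+1)$. Beyond it, each further factor of about $1/p$ in the dimension costs another factor $\log(1/\varepsilon)$ in queries. DEFT attains this behavior, and no rule for reweighting or undoing steps avoids it.

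Three questions remain open. The first is the exact exponent for the pairs $(d,p)$ at which (1) and (2) do not meet. The second is the complexity at moderate accuracy, since our lower bound fixes $d$ and lets $T$ grow. The third is whether deep flats can be computed efficiently enough for practical use.

## References

[1] J. Bai, Y. Ren, J. Zhang. DEAM: Adaptive momentum with discriminative weight for stochastic optimization. arXiv:1907.11307.

[2] B. O'Donoghue, E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.*, 2015.

[3] O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.

[4] T. van Erven, S. Sachs, W. Koolen, W. Kotłowski. Robust online convex optimization in the presence of outliers. COLT 2021.

[5] J. Zhang, A. Cutkosky. Unconstrained robust online convex optimization. ICML 2025.

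[6] M. Gösgens, B. Van Parys. Subgradient methods for nonsmooth convex functions with adversarial errors. arXiv:2510.03072.

[7] D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS 2018.

[8] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] R. Rivest, A. Meyer, D. Kleitman, K. Winklmann, J. Spencer. Coping with errors in binary search procedures. *J. Comput. Syst. Sci.*, 1980.

[10] A. Pelc. Searching games with errors: fifty years of coping with liars. *Theoret. Comput. Sci.*, 2002.

[11] N. Littlestone, M. Warmuth. The weighted majority algorithm. *Inform. Comput.*, 1994.

[12] R. Paes Leme, C. Podimata, J. Schneider. Corruption-robust contextual search through density updates. COLT 2022.

[13] A. Basu, T. Oertel. Centerpoints: a link between optimization and convex geometry. *SIAM J. Optim.*, 2017.

[14] R. Rado. A theorem on general measure. *J. London Math. Soc.*, 1946.

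[15] B. Bukh, J. Matoušek, G. Nivasch. Stabbing simplices by points and flats. *Discrete Comput. Geom.*, 2010.

[16] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.

[17] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

[18] B. Klartag. On nearly radial marginals of high-dimensional probability measures. *J. Eur. Math. Soc.*, 2010.

[19] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
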